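# A DICHOTOMY FOR THE DERIVATIVE-FREE SOLUTION OF NONLINEAR EQUATIONS WITH GALERKIN-INVARIANT JACOBIAN STRUCTURE

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine which assumptions on the Jacobian allow a nonlinear equation to be solved with a number of function evaluations independent of the dimension. We treat all classes of Jacobians that are closed under direct sums and Galerkin projection, for systems of $m$ equations in $m$ unknown vectors of $\mathbb R^n$. The Jacobian is supposed to be Lipschitz continuous, bounded and uniformly nonsingular. We show that dimension-free methods exist for all such bounds if and only if a fixed recombination of the equations and the unknowns makes the class block triangular, with every diagonal block monotone or symmetric in a generalized sense. In that case a matrix-free norm descent method suffices. Every other class contains uniformly conditioned linear equations on which even randomized methods need order $n$ evaluations to halve the residual. For $m=1$, the tractable classes are exactly the symmetric ones and, up to sign, the monotone ones.

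*2020 Mathematics Subject Classification.* Primary: 65H10; Secondary: 65Y20, 15A22.

*Key words and phrases.* Symmetric nonlinear equations, monotone equations, derivative-free method, evaluation complexity, matrix convex set.

## 1. Introduction

This paper concerns large systems
$$F(x)=0, \tag{1}$$
where $F$ is continuously differentiable but only its values are available.

Two classes of problems have received much of the attention. The first consists of the symmetric equations. When $F'(x)$ is symmetric, one difference of $F$ approximates the gradient $F'(x)^TF(x)$ of the residual function. This fact underlies the quasi-Newton methods in [13, 18]. Li and Wang [19] used it to construct a Fletcher-Reeves-type method that is derivative-free, matrix-free and norm descent. Recently, Su, Zhang and Zhao [22] proved a dimension-free evaluation bound for uniformly nonsingular symmetric equations, without Lipschitz continuity of the Jacobian. The second class consists of the monotone equations, for which extragradient and projection methods are available [17, 20, 21].

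On the other hand, some structure is necessary. Dereziński, Epperly and Meyer [7] proved that, without products with the transpose, every randomized method needs order $n$ products to solve a general $n\times n$ orthogonal system. We refer to [6, 14] for further work on transpose-free computation. These results raise the question whether symmetry and monotonicity are two useful assumptions among many, or essentially the only ones.

We answer this question for all assumptions that survive two operations: placing independent problems side by side, and restricting a problem to a subspace by Galerkin projection. We call the resulting classes of Jacobians *structures*. We allow $m$ coupled unknown vectors of a common dimension $n$, so that saddle point systems, games and real forms of complex systems are included. Every consistent family of linear identities and linear matrix inequalities, with scalar coefficients, in the partial Jacobians and their transposes survives both operations. Assumptions tied to a basis, such as sparsity, and nonconvex assumptions, such as normality, are outside our scope.

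We call a structure *admissible* if it can be put in block triangular form with monotone or generalized symmetric diagonal blocks (Definition 2.2). The main result is the following dichotomy.

- If the structure is admissible and the Jacobian is Lipschitz continuous with singular values in $[\mu,L]$, then (1) can be solved to any given accuracy with a number of evaluations independent of $n$ (Theorem 3.3).
- If it is not admissible, then there is a fixed interval $[\mu_0,L_0]$ for which linear equations already require order $n$ evaluations, for all $n$ in an arithmetic progression (Theorem 4.7).

For $m=1$, we also find the threshold in $\mu$ between the two regimes (Theorem 5.2).

The method is assembled from known ingredients, and the main contribution is the converse. To our knowledge, no such classification was available even for linear equations. The Faber-Manteuffel theorem [11] is similar in spirit, but it concerns optimal short recurrences rather than arbitrary methods.

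The closest technical antecedents are [7] and [15]. From [7] we take the use of a random orthogonal matrix. Structures are real matrix convex sets in the sense of [9], and our separation argument in Lemma 4.4 is a variant of the one behind the Nichtsingulärstellensatz of Helton, Klep, McCullough and Volčič [15]. Their theorem decides whether a pencil is singular somewhere inside a free spectrahedron. Singularity alone does not imply hardness, as symmetric matrices show. The new step is to find a singular matrix whose singularity is removed by a perturbation that obeys no symmetry relation (Lemma 4.5 and Proposition 4.6).

Section 2 contains the definitions and the method, and Section 3 its global convergence and complexity. In Section 4 we prove the converse. Section 5 treats the case $m=1$ and some examples.

## 2. Algorithm

We first fix the notation. Norms are Euclidean or spectral. We denote by $M_n$, $\mathrm{Sym}_n$ and $\mathrm{Skew}_n$ the spaces of real, real symmetric and real skew-symmetric matrices of order $n$. A matrix $B$ is *monotone* if $B+B^T$ is positive semidefinite.

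Fix $m\ge1$. We write $A\in M_m\otimes M_n$ as $A=(A_{ij})_{i,j=1}^m$ and call the matrices $A_{ij}\in M_n$ its *entries*. For $V\in\mathbb R^{n\times k}$ and $C,D\in M_m$, we let
$$A\oplus B=(A_{ij}\oplus B_{ij}),\qquad A^V=(V^TA_{ij}V),\qquad CAD=(C\otimes I)A(D\otimes I).$$
Similarly, $Cx$ means $(C\otimes I)x$ for $x\in\mathbb R^m\otimes\mathbb R^n$.

**Definition 2.1.** A *structure* is a sequence $\mathcal K$ of sets $\mathcal K_n\subset M_m\otimes M_n$, $n\ge1$, with the following properties.

1. If $A\in\mathcal K_n$ and $B\in\mathcal K_k$, then $A\oplus B\in\mathcal K_{n+k}$.
2. If $A\in\mathcal K_n$, $V\in\mathbb R^{n\times k}$ and $V^TV=I$, then $A^V\in\mathcal K_k$.
3. Some $\mathcal K_{n_0}$ contains a nonsingular matrix.

We write $A\in\mathcal K$ if $A\in\mathcal K_n$ for some $n$.

**Definition 2.2.** A structure is *admissible* if there are nonsingular $C,D\in M_m$ and a partition of $\{1,\dots,m\}$ into consecutive groups $I_1,\dots,I_r$ such that $\tilde A=CAD$ is block upper triangular for all $A\in\mathcal K$, and each diagonal block $B_a=(\tilde A_{ij})_{i,j\in I_a}$ is of one of the following types.

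- *Monotone:* $B_a$ is monotone for all $A\in\mathcal K$.
- *Generalized symmetric:* there are real numbers $\alpha_{ij}$ and $\alpha_{ij}^{kl}$ such that for all $A\in\mathcal K$,
$$\tilde A_{ij}^{\,T}=\alpha_{ij}I+\sum_{k,l=1}^m\alpha_{ij}^{kl}A_{kl},\qquad i,j\in I_a. \tag{2}$$

Ordinary symmetry is the case $A_{ij}^T=A_{ji}$ of (2). Hamiltonian and complex symmetric systems also satisfy (2).

We make the following assumption on $F:\mathbb R^{mn}\to\mathbb R^{mn}$ and the initial point $x_0$.

**Assumption 1.** There are known positive constants $\gamma$, $\mu$ and $L$ with the following properties.

1. $\|F'(x)-F'(y)\|\le\gamma\|x-y\|$ for all $x,y$.
2. On the level set $\Omega=\{x:\|F(x)\|\le\|F(x_0)\|\}$,
$$F'(x)\in\mathcal K_n,\qquad \|F'(x)\|\le L,\qquad \|F'(x)^{-1}\|\le1/\mu. \tag{3}$$

We let $\kappa=L/\mu$. The bound on the inverse is not part of the structure, and it need not survive projection. Arithmetic is exact throughout.

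The basic step of the method is the extragradient iteration [17] with averaging and restarts (compare [1]). It is applied to a system $By=b$, where $B$ is monotone, $\|B\|\le1/2$ and $\|B^{-1}\|\le K$. It uses approximate products $\hat B(y)\approx By$.

**Procedure 1.** Given $\eta\in(0,1/2]$, let $p=\lceil16K\rceil$ and $y=0$. Repeat the following cycle $\lceil\log_4(2/\eta)\rceil$ times. Starting from $y_0=y$, compute
$$z_j=y_j-\hat B(y_j)+b,\qquad y_{j+1}=y_j-\hat B(z_j)+b,\qquad j=0,\dots,p-2,$$
and replace $y$ by $(y_0+\dots+y_{p-1})/p$.

Now let $\mathcal K$ be admissible, and fix the data of Definition 2.2. Let $x\in\Omega$, $A=F'(x)$ and
$$\nu=\max\{\|C\|\|D\|,\ \|C^{-1}\|\|D^{-1}\|\}\ge1 .$$
Since $\tilde A$ is block triangular, we have $\|B_a\|\le\nu L$ and $\|B_a^{-1}\|\le\nu/\mu$.

We replace each product $Ay$ with $y\ne0$ by the difference
$$\frac{\|y\|}{h}\Big(F\Big(x+\frac{hy}{\|y\|}\Big)-F(x)\Big), \tag{4}$$
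whose error is at most $\gamma h\|y\|/2$. A product with $\tilde A$ or $B_a$ needs one product with $A$. If (2) holds, a product with $B_a^T$ needs at most $m^2$ of them, because $A_{kl}u$ is the $k$-th component of $A(e_l\otimes u)$. Hence each of these matrices can be applied to a vector $y$ with error at most $c_1\gamma h\|y\|$, where $c_1>0$ depends only on $\mathcal K$. We choose
$$K=2\nu^2\kappa,\qquad \eta=\frac1{9m\nu^2\kappa},\qquad h=\frac{\nu L\eta}{10\,p\,c_1\gamma}.$$

**Procedure 2.** Let $\tilde b=-CF(x)$. For $a=r,\dots,1$, determine the part $y^{a}$ of $y=(y^1,\dots,y^r)$ as follows.

1. Let $b^a$ be the $a$-th part of $\tilde b-\tilde A(0,\dots,0,y^{a+1},\dots,y^r)$, with the product computed by (4).
2. If the $a$-th block is of monotone type, take the system $B_ay^a=b^a$. Otherwise, take the skew-symmetric system
$$\begin{pmatrix}0&-B_a^T\\ B_a&0\end{pmatrix}\begin{pmatrix}y^a\\ u\end{pmatrix}=\begin{pmatrix}0\\ b^a\end{pmatrix}. \tag{5}$$
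3. Divide the system by $2\nu L$ and apply Procedure 1, with products computed by (4).

Return $d=Dy$.

The outer iteration is a damped Jacobian-free inexact Newton method, as in [5, 10].

**Algorithm 1.**

- **Step 0.** Choose $x_0$ and $\varepsilon\in(0,1)$. Set $k:=0$.
- **Step 1.** Stop if $\|F(x_k)\|\le\varepsilon\|F(x_0)\|$. Otherwise, compute $d_k$ by Procedure 2 at $x_k$.
- **Step 2.** Set $\lambda_k=\min\{1,\ 2\mu^2/(9\gamma\|F(x_k)\|)\}$.
- **Step 3.** Set $x_{k+1}=x_k+\lambda_kd_k$, increase $k$ by one and return to Step 1.

The averages in Procedure 1 can be accumulated, so the method stores only $O(n)$ numbers.

## 3. Global convergence

Throughout this section, $\mathcal K$ is admissible and Assumption 1 holds. The first lemma shows that Procedure 1 tolerates the errors in the products.

**Lemma 3.1.** *Suppose that $\|\hat B(y)-By\|\le\delta\|y\|$ for all $y$, where $\delta=\eta/(20p)$. Then the output of Procedure 1 satisfies $\|y-y^*\|\le\eta\|y^*\|$, where $y^*=B^{-1}b$.*

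**Proof.** Let $S=I-B+B^2$. For any $u$ and $z=u-Bu$, we have $Su=u-Bz$ and
$$\|Su\|^2=\|u\|^2-2z^TBz+\|B^2u\|^2-\|Bu\|^2\le\|u\|^2 .$$
Moreover, $I-S=B(I-B)$ gives $\|(I-S)^{-1}\|\le2K$. Therefore
$$\Big\|\frac1p\sum_{j<p}S^j\Big\|=\frac1p\big\|(I-S^p)(I-S)^{-1}\big\|\le\frac14 .$$

Let $\beta=\|y^*\|$, and consider a cycle that starts with $\|y_0-y^*\|\le\beta$. If $\|y_j-y^*\|\le2\beta$, then $\|y_j\|\le3\beta$ and $\|z_j\|\le5\beta$, so that
$$\|y_{j+1}-y^*-S(y_j-y^*)\|\le\tfrac12\delta\|y_j\|+\delta\|z_j\|\le7\delta\beta .$$
By induction, we get for all $j<p$
$$\|y_j-y^*-S^j(y_0-y^*)\|\le7j\delta\beta\le\tfrac7{20}\eta\beta .$$
Hence the cycle ends with an error of at most $\frac14\|y_0-y^*\|+\frac7{20}\eta\beta\le\beta$. After $t$ cycles, the error is at most $(4^{-t}+\frac7{15}\eta)\beta$. This is at most $\eta\beta$ once $4^{-t}\le\eta/2$. ∎

**Lemma 3.2.** *For $x\in\Omega$, Procedure 2 uses $O(\kappa\log(2\kappa))$ evaluations, with a constant depending only on $\mathcal K$. Its output satisfies*
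$$\|F'(x)d+F(x)\|\le\tfrac12\|F(x)\|. \tag{6}$$

**Proof.** The count follows from the values of $p$ and $\eta$. Each scaled system is monotone, has norm at most $1/2$ and has an inverse of norm at most $K$. The choice of $h$ gives the accuracy required by Lemma 3.1. The solution of (5) is $(B_a^{-1}b^a,0)$. Thus in both cases
$$\|y^a-B_a^{-1}b^a\|\le\eta\|B_a^{-1}b^a\|\le2\eta\|y^a\|.$$
The error in forming $b^a$ is at most $\nu L\eta\|y\|$. Consequently, each part of $\tilde Ay-\tilde b$ has norm at most $3\nu L\eta\|y\|$. Since $Ad+F(x)=C^{-1}(\tilde Ay-\tilde b)$, we obtain
$$\|Ad+F(x)\|\le3m\nu^2L\eta\|d\|=\tfrac13\mu\|d\|\le\tfrac13\|Ad\|\le\tfrac13\big(\|Ad+F(x)\|+\|F(x)\|\big).$$
This implies (6). ∎

The next theorem is the first half of the dichotomy.

**Theorem 3.3.** *Let $\mathcal K$ be admissible and let Assumption 1 hold. Then $\{\|F(x_k)\|\}$ is strictly decreasing, and Algorithm 1 stops after at most*
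$$c\,\kappa\log(2\kappa)\Big(1+\frac{\gamma\|F(x_0)\|}{\mu^2}+\log\frac1\varepsilon\Big) \tag{7}$$
*evaluations of $F$, where $c$ depends only on $\mathcal K$.*

**Proof.** Let $x_k\in\Omega$. By (3) and (6), we have $\|d_k\|\le3\|F(x_k)\|/(2\mu)$. Hence
$$\|F(x_{k+1})\|\le\Big(1-\frac{\lambda_k}2\Big)\|F(x_k)\|+\frac{9\gamma\lambda_k^2}{8\mu^2}\|F(x_k)\|^2\le\Big(1-\frac{\lambda_k}4\Big)\|F(x_k)\|.$$
In particular, $x_{k+1}\in\Omega$. An iteration with $\lambda_k<1$ reduces the residual norm by at least $\mu^2/(18\gamma)$. An iteration with $\lambda_k=1$ multiplies it by at most $3/4$. The bound now follows from Lemma 3.2. ∎

## 4. Necessity of admissibility

In this section, $\mathcal K$ is an arbitrary structure. We first describe its geometry. Then we study its diagonal blocks, and finally we construct the hard equations.

Projecting $A\oplus B$ shows that
$$A,B\in\mathcal K,\quad V^TV+W^TW=I\quad\Longrightarrow\quad A^V+B^W\in\mathcal K. \tag{8}$$
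In particular, every $\mathcal K_n$ is convex. The set $\mathcal K_1$ is nonempty, and we fix a point $T$ in its relative interior.

For $u,v\in\mathbb R^n$, let $A[u,v]=(u^TA_{ij}v)\in M_m$. Define
$$\mathcal P=\operatorname{span}(\mathcal K_1-T),\qquad \mathcal Q=\operatorname{span}\{A[u,v]-A[v,u]:A\in\mathcal K,\ u,v\text{ orthonormal}\},$$
$$\hat{\mathcal P}=\mathcal P+\mathbb RT,\qquad \mathcal M=\hat{\mathcal P}+\mathcal Q,\qquad \mathcal R=\mathcal P\cap\mathcal Q,$$
$$\mathcal L_n=\mathcal P\otimes\mathrm{Sym}_n+\mathcal Q\otimes\mathrm{Skew}_n,\qquad \hat{\mathcal L}_n=\hat{\mathcal P}\otimes\mathrm{Sym}_n+\mathcal Q\otimes\mathrm{Skew}_n .$$
Note that $\mathcal R\otimes M_n\subset\mathcal L_n$. These are the perturbations that obey no symmetry relation. Let $\mathcal K_n^\circ$ be the relative interior of $\mathcal K_n$, and let
$$\mathcal O_n=\{A^V:A\in\mathcal K_n^\circ,\ V\in M_n\text{ nonsingular}\}.$$

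**Lemma 4.1.**

(a) *The affine hull of $\mathcal K_n$ is $T\otimes I_n+\mathcal L_n$, and $T\otimes I_n\in\mathcal K_n^\circ$.*

(b) *The sequences $(\mathcal K_n^\circ)$ and $(\mathcal O_n)$ are closed under direct sums.*

(c) *The set $\mathcal O_n$ is an open convex cone in $\hat{\mathcal L}_n$.*

**Proof.** (a) Let $A\in\mathcal K_n$ and $E=A-T\otimes I$. For every unit vector $u$ we have $A[u,u]\in\mathcal K_1$, so $E[u,u]\in\mathcal P$. By polarization, $E[e_k,e_l]+E[e_l,e_k]\in\mathcal P$. Also $E[e_k,e_l]-E[e_l,e_k]\in\mathcal Q$. Thus $E\in\mathcal L_n$.

By convexity, it remains to find a spanning set of elements $E\in\mathcal L_n$ such that $T\otimes I\pm tE\in\mathcal K_n$ for small $t>0$. For $M\in\mathcal P$, orthogonal similarities of $(T\pm tM)\oplus(T\otimes I_{n-1})$ provide the elements $M\otimes uu^T$.

Next, let $M=A[u,v]-A[v,u]$ be a generator of $\mathcal Q$. Let $A'=A^{(u\ v)}\in\mathcal K_2$ and $J=e_1e_2^T-e_2e_1^T$. Then
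$$\tfrac12\big(A'+(A')^J\big)=T'\otimes I_2+\tfrac12M\otimes J\in\mathcal K_2$$
for some $T'\in\mathcal K_1$. A reflection changes the sign of $J$. Since $T$ is a relative interior point, $T=\theta T'+(1-\theta)T''$ with $T''\in\mathcal K_1$ and $\theta\in(0,1)$. Hence $T\otimes I_2\pm\frac\theta2M\otimes J\in\mathcal K_2$. Direct sums with $T$ and permutations now provide the elements $M\otimes(e_ke_l^T-e_le_k^T)$.

(b) By (a), a matrix is in $\mathcal K_n^\circ$ if and only if, for all small $\theta>0$, it equals $\theta\,T\otimes I+(1-\theta)A'$ with $A'\in\mathcal K_n$. This property is preserved by direct sums. The assertion for $(\mathcal O_n)$ follows.

(c) For nonsingular $V$, the map $A\mapsto A^V$ is an automorphism of $\mathcal L_n$ and of $\hat{\mathcal L}_n$. So it suffices to verify openness at a point $A\in\mathcal K_n^\circ$. A nearby element of $\hat{\mathcal L}_n$ has the form $A'=A+E+T\otimes\Delta$ with small $E\in\mathcal L_n$ and $\Delta\in\mathrm{Sym}_n$. With $V=(I+\Delta)^{-1/2}$, the matrix
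$$(A')^V=T\otimes I+(A-T\otimes I+E)^V$$
is close to $A$ and lies in the affine hull of $\mathcal K_n$. Hence $A'\in\mathcal O_n$.

Clearly $\mathcal O_n$ is closed under positive scaling. Let $A,B\in\mathcal K_n^\circ$, let $V,W$ be nonsingular, and let $S=(V^TV+W^TW)^{1/2}$. Then
$$A^V+B^W=\big(A^{VS^{-1}}+B^{WS^{-1}}\big)^S .$$
By (8), the matrix in parentheses lies in $\mathcal K_n$, and it stays there under small perturbations of $A$ in the directions $\mathcal L_n$. It therefore lies in $\mathcal K_n^\circ$. Thus $\mathcal O_n$ is closed under addition. ∎

It follows that $\mathcal K_n\subset\mathcal M\otimes M_n$ and that the matrices $A[u,v]$, $A\in\mathcal K$, span $\mathcal M$. For a subspace $U$, we write $\mathcal MU=\operatorname{span}\{Mu:M\in\mathcal M,\ u\in U\}$.

The next lemma is the standard decomposition of a matrix space into stable pieces [12, 16], an analogue of the Dulmage-Mendelsohn form [8]. We include the short proof.

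**Lemma 4.2.** *After replacing $\mathcal K$ by $C\mathcal KD$ for suitable nonsingular $C,D\in M_m$, all elements of $\mathcal M$ are block upper triangular with the following property. If a bar denotes any one diagonal block, of order $\ell$, then*
$$\dim\bar{\mathcal M}U>\dim U\quad\text{and}\quad\dim\bar{\mathcal M}^TU>\dim U \tag{9}$$
*for all subspaces $0\ne U\subsetneq\mathbb R^\ell$.*

**Proof.** A nonsingular $A\in\mathcal K_{n_0}$ maps $U\otimes\mathbb R^{n_0}$ into $\mathcal MU\otimes\mathbb R^{n_0}$. Hence $\dim\mathcal MU\ge\dim U$ for all $U\subset\mathbb R^m$. Take a maximal chain $0=U_0\subsetneq\dots\subsetneq U_r=\mathbb R^m$ of subspaces for which equality holds. Bases adapted to the chains $(U_a)$ and $(\mathcal MU_a)$ give a block triangular form with $\bar{\mathcal M}\mathbb R^\ell=\mathbb R^\ell$. A subspace violating the first inequality in (9) would refine the chain.

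Suppose that $U$ violates the second inequality. Then $U'=(\bar{\mathcal M}^TU)^\perp$ is nonzero and $\bar{\mathcal M}U'\subset U^\perp$. Thus $U'\ne\mathbb R^\ell$ and $\dim\bar{\mathcal M}U'\le\ell-\dim U\le\dim U'$. This contradicts the first inequality. ∎

In the next three lemmas, we suppose that $\mathcal K$ has this form and fix one diagonal block. The corresponding block of $A\in\mathcal M\otimes M_n$ is denoted by $\bar A\in M_\ell\otimes M_n$.

**Lemma 4.3.** *If $\bar{\mathcal R}=0$, then the block is generalized symmetric.*

**Proof.** Let $i,j$ be indices in the block. The functional $M\mapsto M_{ij}$ vanishes on $\mathcal P\cap\mathcal Q$. Hence it equals $\varphi+\psi$, where $\varphi$ vanishes on $\mathcal Q$ and $\psi$ vanishes on $\mathcal P$. Extend these functionals by $\varphi(M\otimes X)=\varphi(M)X$, and likewise for $\psi$. For $A\in\mathcal K$, Lemma 4.1(a) shows that $\varphi(A)$ is symmetric and $\psi(A)-\psi(T)I$ is skew-symmetric. Therefore
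$$A_{ij}^T=\varphi(A)-\psi(A)+2\psi(T)I,$$
which has the form (2). ∎

Let
$$v_*=\sum_{j=1}^\ell e_j\otimes e_j\in\mathbb R^\ell\otimes\mathbb R^\ell .$$
We also regard $v_*$ as an element of $\mathbb R^\ell\otimes\mathbb R^s$ for $s\ge\ell$. The following lemma shows how monotonicity arises.

**Lemma 4.4.** *If $\bar Av_*\ne0$ for all $A\in\mathcal O_\ell$, then there is a nonsingular $G\in M_\ell$ such that $G\bar A$ is monotone for all $A\in\mathcal K$.*

**Proof.** The set $\{\bar Av_*:A\in\mathcal O_\ell\}$ is convex and does not contain the origin. So some nonzero linear functional is nonnegative on it. Every vector of $\mathbb R^\ell\otimes\mathbb R^\ell$ has the form $(G^T\otimes I)v_*$. Hence there is $G\ne0$ such that $v_*^TG\bar Av_*\ge0$ on $\mathcal O_\ell$.

This means that $v^TG\bar Av\ge0$ for $A\in\mathcal K_\ell^\circ$ and $v=(I\otimes V)v_*$ with $V$ nonsingular. By continuity, the inequality holds for all $A\in\mathcal K_\ell$ and all $v$. Now let $A\in\mathcal K_n$ and $v=\sum_je_j\otimes v_j\in\mathbb R^\ell\otimes\mathbb R^n$. After adding direct summands $T$, we may suppose that $n\ge\ell$. Projecting onto an $\ell$-dimensional subspace containing $v_1,\dots,v_\ell$, we again get $v^TG\bar Av\ge0$.

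It remains to show that $G$ is nonsingular. If $B$ is monotone and $B^Tz=0$, then $z^T(B+B^T)z=0$, whence $(B+B^T)z=0$ and $Bz=0$. We apply this to $B=G\bar A$ and $z=u\otimes y$ with $u\in\ker G^T$. It yields $G\bar A[y',y]u=0$ for all $y,y'$. Thus $\bar{\mathcal M}\ker G^T\subset\ker G$. The two kernels have the same dimension, which is less than $\ell$. By (9), they are zero. ∎

When Lemma 4.4 does not apply, the block has the null vector $v_*$. The next lemma shows that we can keep this null vector while excluding all left null vectors of a prescribed kind.

**Lemma 4.5.** *Let $A_1\in\mathcal O_\ell$ satisfy $\bar A_1v_*=0$, and let $Y\subsetneq\mathbb R^\ell$ be a subspace. For every sufficiently large $s$, there is $A\in\mathcal O_s$ such that $\bar Av_*=0$ and $\bar A^Tw\ne0$ for all nonzero $w\in Y\otimes\mathbb R^s$.*

**Proof.** Let $M_1,\dots,M_g$ be a basis of $\hat{\mathcal P}$ followed by a basis of $\mathcal Q$. Put $\sigma_i=1$ on the first part of this list and $\sigma_i=-1$ on the second. Let
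$$\Xi=\Big\{\xi=(\xi_1,\dots,\xi_g)\in(\mathbb R^\ell)^g:\ \sum_i\bar M_i\xi_i=0\Big\}.$$
Write $\mathbb R^s=\mathbb R^\ell\oplus\mathbb R^n$, where $n\ge\max\{g\ell,3\ell^2\}$. Choose a basis $(\xi^t)$ of $\Xi$ and equally many orthonormal vectors $h_t\in\mathbb R^n$. Define
$$E=\sum_{t}\sum_{i}M_i\otimes\big(h_t(\xi_i^t)^T+\sigma_i\,\xi_i^th_t^T\big)\in\hat{\mathcal L}_s,\qquad A=(A_1\oplus B)+E,$$
where $B\in\hat{\mathcal L}_n$. We take the vectors $\xi^t$ sufficiently small. Then Lemma 4.1 shows that $A\in\mathcal O_s$ for all $B$ in a neighborhood of $T\otimes I_n$ in $\hat{\mathcal L}_n$. Moreover,
$$\bar Av_*=\bar Ev_*=\sum_t\Big(\sum_i\bar M_i\xi_i^t\Big)\otimes h_t=0 .$$

Suppose that $\bar A^Tw=0$, where $w=w^0+w^1$ with $w^0\in Y\otimes\mathbb R^\ell$ and $w^1\in Y\otimes\mathbb R^n$. The component of this equation in $\mathbb R^\ell\otimes\mathbb R^n$ is
$$\bar E^Tw^0+\bar B^Tw^1=0. \tag{10}$$

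We first choose $B$ so that (10) has no solution with $w^1\ne0$. Let $w^1$ have rank $k$, where $1\le k\le\ell-1$. Write $w^1=\sum_{a=1}^ku_a\otimes y_a$, where the $y_a$ are orthonormal and $U=\operatorname{span}\{u_a\}\subset Y$ has dimension $k$. Let $z$ be orthogonal to all the $y_a$. The matrix
$$B=M_i\otimes(y_az^T+\sigma_izy_a^T)\in\hat{\mathcal L}_n$$
gives $\bar B^Tw^1=\bar M_i^Tu_a\otimes z$. By (9), the linear map $B\mapsto\bar B^Tw^1$ therefore has rank at least $(k+1)(n-k)$. For fixed $(w^0,w^1)$, the solutions $B$ of (10), if any, thus form an affine subspace of at least this codimension.

The pairs $(w^0,w^1)$ with $w^1$ of rank $k$ form a semialgebraic set of dimension at most $\ell^2+k(\ell+n)$. Since $n\ge3\ell^2$, we have
$$\ell^2+k(\ell+n)<(k+1)(n-k).$$
Hence the semialgebraic set of solutions $(w^0,w^1,B)$ with $w^1\ne0$ has dimension less than $\dim\hat{\mathcal L}_n$. Projection does not increase dimension [4], so the corresponding matrices $B$ form a set with empty interior. We fix $B$ outside this set and near $T\otimes I_n$.

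Now (10) forces $w^1=0$ and $\bar E^Tw^0=0$. Write $w^0=(W\otimes I)v_*$, where $W\in M_\ell$ and $\operatorname{ran}W\subset Y$. Then
$$0=\bar E^Tw^0=\sum_t\Big(\sum_i\sigma_i\bar M_i^TW\xi_i^t\Big)\otimes h_t .$$
Thus the map $\xi\mapsto\sum_i\sigma_i\bar M_i^TW\xi_i$ vanishes on $\Xi$, and it factors through $\xi\mapsto\sum_i\bar M_i\xi_i$. In other words, there is $H\in M_\ell$ such that
$$\sigma_i\bar M_i^TW=H\bar M_i,\qquad i=1,\dots,g .$$
Since the $M_i$ span $\mathcal M$, we get
$$\bar{\mathcal M}^T\operatorname{ran}W\subset\operatorname{ran}H,\qquad \bar{\mathcal M}\ker W\subset\ker H .$$
If $W\ne0$, then $0<\operatorname{rank}W<\ell$. By (9), the first inclusion gives $\operatorname{rank}H>\operatorname{rank}W$, and the second gives $\operatorname{rank}H<\operatorname{rank}W$. This is impossible. Hence $W=0$ and $w=0$. ∎

We can now identify the obstruction contained in every structure that is not admissible.

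**Proposition 4.6.** *If $\mathcal K$ is not admissible, then there are $s\ge1$, a singular matrix $A_*\in\mathcal K_s^\circ$ and a matrix $Z\in\mathcal R\otimes M_s$ such that $A_*+Z$ is nonsingular.*

**Proof.** Both the hypothesis and the conclusion are invariant under $\mathcal K\mapsto C\mathcal KD$. So we may use the form of Lemma 4.2. If every diagonal block were covered by Lemma 4.3 or Lemma 4.4, then left multiplication by a block diagonal matrix would show that $\mathcal K$ is admissible. Hence, for some block, there are $M\in\mathcal R$ with $\bar M\ne0$ and $A_1\in\mathcal O_\ell$ with $\bar A_1v_*=0$.

Apply Lemma 4.5 with $Y=\ker\bar M^T$ and with $s$ a multiple of $n_0$. Let $A\in\mathcal O_s$ be the resulting matrix. The map
$$\Phi(A',X,v)=(\bar A'+\bar M\otimes X)v,\qquad A'\in\hat{\mathcal L}_s,\ X\in M_s,\ v\in\mathbb R^\ell\otimes\mathbb R^s,$$
vanishes at $(A,0,v_*)$. Its derivative with respect to $(X,v)$ at this point is
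$$(X,u)\mapsto(\bar M\otimes X)v_*+\bar Au .$$
The first term ranges over $\operatorname{ran}\bar M\otimes\mathbb R^s$. So a vector $w$ orthogonal to the range of the derivative lies in $Y\otimes\mathbb R^s$ and satisfies $\bar A^Tw=0$. By the choice of $A$, it is zero. The derivative is therefore surjective.

By the implicit function theorem, for each $A'$ close to $A$ there is $(X,v)$ close to $(0,v_*)$ with $\Phi(A',X,v)=0$. The space $\hat{\mathcal L}_s$ contains a nonsingular matrix because $n_0$ divides $s$. Nonsingular matrices are then dense in it, and we choose $A'$ nonsingular.

The matrix $A''=A'+M\otimes X$ lies in the open set $\mathcal O_s$. It is block triangular and has a singular diagonal block, so it is singular. Choose a nonsingular $V$ with $A_*=(A'')^V\in\mathcal K_s^\circ$, and let $Z=-M\otimes V^TXV$. Then $A_*+Z=(A')^V$ is nonsingular. ∎

By a *method* we mean any measurable rule that selects evaluation points and an output $\hat x$ from the previous values of $F$ and a random seed. It may know $\mathcal K$ and all the constants. Its storage and arithmetic work are unrestricted. The following theorem is the second half of the dichotomy.

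**Theorem 4.7.** *Let $\mathcal K$ be a structure that is not admissible. There are an integer $s\ge1$ and positive constants $\mu_0,L_0,c$, depending only on $\mathcal K$, with the following property. For every multiple $n$ of $s$ and every method using at most $N$ evaluations, there is $F(x)=Ax-b$ with*
$$A\in\mathcal K_n,\qquad \|A\|\le L_0,\qquad \|A^{-1}\|\le1/\mu_0,\qquad \|F(0)\|=1,$$
*such that*
$$\mathbb E\min\{\|F(\hat x)\|^2,1\}\ge1-\frac{c(N+1)}n. \tag{11}$$

**Proof.** Take $s$, $A_*$ and $Z$ from Proposition 4.6. The polynomial $\det(A_*+zZ)$ is not identically zero. We have $A_*\otimes I_2\in\mathcal K_{2s}^\circ$ by Lemma 4.1, and $Z\otimes M_2\subset\mathcal L_{2s}$. Hence we can fix a small $\rho>0$ such that

- $A_*\pm\rho Z\in\mathcal K_s$,
- $A_*\otimes I_2+\rho Z\otimes R\in\mathcal K_{2s}$ for every plane rotation $R$, and
- $A_*+zZ$ is nonsingular for all complex $z$ with $|z|=\rho$.

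Let $\mu_0$ and $L_0$ be the smallest and the largest singular value of $A_*+zZ$ on this circle.

Let $n=sq$. For an orthogonal matrix $Q\in M_q$, define
$$A(Q)=A_*\otimes I_q+\rho Z\otimes Q .$$
The matrix $Q$ is orthogonally similar to a direct sum of plane rotations and numbers $\pm1$. Therefore $A(Q)\in\mathcal K_n$. Unitary diagonalization of $Q$ shows that the singular values of $A(Q)$ lie in $[\mu_0,L_0]$. Choose a unit vector $w\in\mathbb R^{ms}$ with $A_*^Tw=0$, and let $b=w\otimes e_1$. Then
$$A(Q)^Tb=\rho\,Z^Tw\otimes Q^Te_1. \tag{12}$$
In particular, $\mu_0\le\rho\|Z\|$. Let $c=ms^2(\rho\|Z\|/\mu_0)^2$ and $t=ms(N+1)$. If $t>q$, then (11) is trivial. So we suppose that $t\le q$.

Let $Q$ be Haar distributed, and fix the seed of the method. A point $x\in\mathbb R^{ms}\otimes\mathbb R^q$ has $ms$ components in $\mathbb R^q$, and their products with $Q$ determine $F(x)$. Orthonormalize, in order, the components of the evaluation points and of $\hat x$, and add further vectors at the end if necessary. We get orthonormal vectors $u_1,\dots,u_t$ whose span contains the components of $\hat x$. Each $u_j$ is determined by $Qu_1,\dots,Qu_{j-1}$.

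Given these earlier products, the invariance of Haar measure shows that $Qu_j$ is uniformly distributed on the unit sphere of their orthogonal complement (see [7, Theorem 3.1]). Thus $(Qu_1,\dots,Qu_t)$ is distributed as the first $t$ columns of a Haar matrix. Consequently,
$$\tau^2=\sum_{j=1}^t(e_1^TQu_j)^2\quad\text{satisfies}\quad\mathbb E\,\tau^2=t/q .$$
By (12), we have $|b^TA(Q)\hat x|\le\rho\|Z\|\,\tau\|\hat x\|$. Therefore
$$\|A(Q)\hat x-b\|^2\ge\mu_0^2\|\hat x\|^2-2\rho\|Z\|\,\tau\|\hat x\|+1\ge1-\frac{\rho^2\|Z\|^2}{\mu_0^2}\tau^2 .$$
The last expression is at most one. Taking expectations over $Q$ and the seed, we obtain (11) on average over $Q$, and hence for at least one $Q$. ∎

Combining the two halves, we arrive at the main result.

**Theorem 4.8.** *For a structure $\mathcal K$, the following statements are equivalent.*

(a) *$\mathcal K$ is admissible.*

(b) *Under Assumption 1, a deterministic matrix-free norm descent method reaches $\|F(x)\|\le\varepsilon\|F(x_0)\|$ within the bound (7), which does not depend on $n$.*

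(c) *For every fixed $L\ge\mu>0$, there is a method that uses $o(n)$ evaluations and, for each affine $F$ satisfying (3), achieves $\|F(\hat x)\|\le\frac12\|F(0)\|$ with probability at least $1/2$.*

**Proof.** Theorem 3.3 shows that (a) implies (b). For affine $F$, we may take $\gamma$ arbitrarily small, so (b) implies (c). If (a) fails, take $\mu=\mu_0$ and $L=L_0$. A method as in (c) makes the left side of (11) at most $5/8$. Hence $N+1\ge3n/(8c)$ for all multiples $n$ of $s$, and (c) fails. ∎

## 5. Special cases and examples

We first consider $m=1$, which is the usual setting for (1).

**Corollary 5.1.** *Let $m=1$. The statements of Theorem 4.8 hold if and only if all matrices in $\mathcal K$ are symmetric, or all of them are monotone, or all of their negatives are monotone.*

**Proof.** Each of these classes is admissible. Conversely, let $\mathcal K$ be admissible. Since $C$ and $D$ are scalars, the monotone type gives one of the last two cases. The generalized symmetric type gives $A^T=\alpha I+\alpha'A$ on $\mathcal K$. If some $A\in\mathcal K$ is not symmetric, comparison of the skew-symmetric parts gives $\alpha'=-1$. Then $A+A^T=\alpha I$ on $\mathcal K$, and one of the last two cases holds. ∎

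Theorem 4.7 gives hardness for some $\mu_0$, but not for every $\mu$. The next theorem shows that this restriction is necessary, and it locates the threshold for $m=1$. Let
$$\mathcal W=\{z^*Az:A\in\mathcal K_n,\ z\in\mathbb C^n,\ \|z\|=1,\ n\ge1\}.$$
Let $\omega\in[0,\infty]$ be the supremum of the radii of the discs centered at the origin and contained in $\mathcal W$, with $\omega=0$ if there is no such disc.

**Theorem 5.2.** *Let $\mathcal K$ be a structure with $m=1$.*

(a) *If $\mu>\omega$ and Assumption 1 holds, then $c\,(1+\gamma\|F(x_0)\|/\mu^2+\log(1/\varepsilon))$ evaluations suffice to reduce the residual norm by the factor $\varepsilon$. Here $c$ depends only on $\mathcal K$, $L$ and $\mu$.*

(b) *If $0<\mu<\omega$, then the conclusion of Theorem 4.7 holds with $s=c=1$ and $\mu_0=L_0=\mu$.*

**Proof.** Let $z=u+iv$ be a unit vector and $z^*Az=a+ib$. Projecting $A\oplus A$ onto the orthonormal vectors $(u,v)$ and $(v,-u)$ gives $aI+bJ\in\mathcal K_2$, with $J$ as in Lemma 4.1. Conversely, $a+ib$ is an eigenvalue of $aI+bJ$. Thus
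$$\mathcal W=\{a+ib:aI+bJ\in\mathcal K_2\},$$
and $\mathcal W$ is convex.

If $\mu<\omega$, it follows that $\mu Q\in\mathcal K_n$ for every orthogonal $Q$. The probabilistic part of the proof of Theorem 4.7, with $A_*=0$, $Z=1$ and $\rho=\mu$, gives (b).

If $\mu>\omega$, choose $\zeta\notin\mathcal W$ with $|\zeta|<\mu$. By separation, there is $\theta$ such that $\operatorname{Re}(e^{i\theta}\zeta')\ge-|\zeta|$ for all $\zeta'\in\mathcal W$. Let $A=F'(x)$ with $x\in\Omega$, and regard $B=e^{i\theta}A$ as a real operator on $\mathbb C^n=\mathbb R^{2n}$. A product with $B$ needs two differences (4). The matrix $B+\mu I$ is monotone, its norm is at most $2L$, and its inverse has norm at most $1/(\mu-|\zeta|)$. Let
$$H=B(B+\mu I)^{-1}=I-\mu(B+\mu I)^{-1}.$$
For $y=(B+\mu I)u$, we have
$$y^THy-\tfrac12\|y\|^2=\tfrac12\big(\|Bu\|^2-\mu^2\|u\|^2\big)\ge0 .$$
So $H$ is monotone, $\|H^{-1}\|\le2$ and $\|H\|\le1+\mu/(\mu-|\zeta|)$.

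By Lemma 3.1, Procedure 1 applies $(B+\mu I)^{-1}$, and hence $H$, to any prescribed relative accuracy at a cost independent of $n$. Using these products in Procedure 1, we can do the same for $H^{-1}$, and hence for
$$A^{-1}=e^{i\theta}(B+\mu I)^{-1}H^{-1}.$$
Taking real parts, we obtain $d$ with $\|d+A^{-1}F(x)\|\le\|F(x)\|/(2L)$. This direction satisfies (6), and the proof of Theorem 3.3 gives (a). ∎

**Example 1.** Consider the nearly symmetric structure defined by $\|A-A^T\|\le2\beta$. Here $\mathcal W$ is the strip $|\operatorname{Im}\zeta|\le\beta$, so that $\omega=\beta$. The structure also contains $\beta Q$ for every orthogonal $Q$, which settles the case $\mu=\beta$. Thus, under Assumption 1, a dimension-free method exists if and only if $\beta<\mu$.

**Example 2.** Let $m=2$, and consider the saddle point Jacobians
$$A=\begin{pmatrix}H&B^T\\ B&-S\end{pmatrix},\qquad H,B,S\in M_n,$$
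where $B$ is arbitrary. The table lists four structures of this form.

| $H$ | $S$ | Admissible | Reason |
|---|---|---|---|
| symmetric | symmetric | yes | $A$ is symmetric |
| monotone | positive semidefinite | yes | negating the second row makes $A$ monotone [3] |
| arbitrary | zero | yes | exchanging the columns gives the diagonal blocks $B^T$ and $B$ |
| monotone | symmetric | no | see below |

In the last case $\mathcal M=M_2$, so only $r=1$ is possible in Definition 2.2. Taking $B=S=0$, we see that (2) would express $H^T$ as a fixed combination of $I$ and $H$ for all monotone $H$. The choices $H=0$, $H=I$ and $H=J$ exclude this. If $CAD$ were always monotone, then so would be $GA$ with $G=D^{-T}C$. Taking $n=1$, $H=B=0$ and $S=\pm1$, we would find that the rank one matrix $Ge_2e_2^T$ is skew-symmetric, which is impossible.

Thus a monotone system and a symmetric system can each be solved with a dimension-free number of evaluations, but their symmetric coupling requires order $n$ evaluations in the worst case. For such systems, a dimension-free method needs additional information, for example the transposed products supplied by reverse differentiation [2].

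## REFERENCES

[1] D. Applegate, O. Hinder, H. Lu and M. Lubin, *Faster first-order primal-dual methods for linear programming using restarts and sharpness*, Mathematical Programming, 201 (2023), 133–184.

[2] W. Baur and V. Strassen, *The complexity of partial derivatives*, Theoretical Computer Science, 22 (1983), 317–330.

[3] M. Benzi, G. H. Golub and J. Liesen, *Numerical solution of saddle point problems*, Acta Numerica, 14 (2005), 1–137.

[4] J. Bochnak, M. Coste and M.-F. Roy, "Real Algebraic Geometry," Springer, Berlin, 1998.

[5] P. N. Brown and Y. Saad, *Hybrid Krylov methods for nonlinear systems of equations*, SIAM Journal on Scientific and Statistical Computing, 11 (1990), 450–481.

[6] C. Chen, E. N. W. Epperly, M. W. Mahoney, R. A. Meyer and J. Urschel, *A new angle on matrix-vector complexity*, preprint, arXiv:2611.31955, (2026).

[7] M. Dereziński, E. N. Epperly and R. A. Meyer, *The matrix-vector complexity of $Ax=b$*, preprint, arXiv:2602.04842, (2026).

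[8] A. L. Dulmage and N. S. Mendelsohn, *Coverings of bipartite graphs*, Canadian Journal of Mathematics, 10 (1958), 517–534.

[9] E. G. Effros and S. Winkler, *Matrix convexity: operator analogues of the bipolar and Hahn-Banach theorems*, Journal of Functional Analysis, 144 (1997), 117–152.

[10] S. C. Eisenstat and H. F. Walker, *Globally convergent inexact Newton methods*, SIAM Journal on Optimization, 4 (1994), 393–422.

[11] V. Faber and T. Manteuffel, *Necessary and sufficient conditions for the existence of a conjugate gradient method*, SIAM Journal on Numerical Analysis, 21 (1984), 352–362.

[12] M. Fortin and C. Reutenauer, *Commutative/noncommutative rank of linear matrices and subspaces of matrices of low rank*, Séminaire Lotharingien de Combinatoire, 52 (2004), B52f.

[13] G. Z. Gu, D. H. Li, L. Qi and S. Z. Zhou, *Descent directions of quasi-Newton methods for symmetric nonlinear equations*, SIAM Journal on Numerical Analysis, 40 (2003), 1763–1774.

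[14] D. Halikias, M. E. Hochstenbach and A. Townsend, *Transpose-free linear algebra*, preprint, arXiv:2606.01335, (2026).

[15] J. W. Helton, I. Klep, S. McCullough and J. Volčič, *Noncommutative polynomials describing convex sets*, Foundations of Computational Mathematics, 21 (2021), 575–611.

[16] A. D. King, *Moduli of representations of finite dimensional algebras*, Quarterly Journal of Mathematics, 45 (1994), 515–530.

[17] G. M. Korpelevich, *The extragradient method for finding saddle points and other problems*, Ekonomika i Matematicheskie Metody, 12 (1976), 747–756.

[18] D. H. Li and M. Fukushima, *A globally and superlinearly convergent Gauss-Newton-based BFGS method for symmetric nonlinear equations*, SIAM Journal on Numerical Analysis, 37 (1999), 152–172.

[19] D. H. Li and X. L. Wang, *A modified Fletcher-Reeves-type derivative-free method for symmetric nonlinear equations*, Numerical Algebra, Control and Optimization, 1 (2011), 71–82.

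[20] Q. Li and D. H. Li, *A class of derivative-free methods for large-scale nonlinear monotone equations*, IMA Journal of Numerical Analysis, 31 (2011), 1625–1635.

[21] M. V. Solodov and B. F. Svaiter, *A globally convergent inexact Newton method for systems of monotone equations*, in "Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods" (eds. M. Fukushima and L. Qi), Kluwer, (1999), 355–369.

[22] H. Su, L. Zhang and J. Zhao, *First-order optimization under uniform nondegeneracy: geometry, computation, and information*, preprint, arXiv:2609.06946, (2026).
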